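# A short proof of the corrected moment expansions of discrete kernel cross-validation

Claude

*Autonomous unpublished manuscript*

*Une preuve courte des développements corrigés des moments de la validation croisée à noyau discret*

**Abstract.** Senga Kiessé (2016) stated expansions for the mean and variance of the cross-validation score of a discrete kernel estimator. We obtain both from one algebraic identity and one norm bound. The published variance formula is false as printed: its leading term must be multiplied by 4. With this correction, both expansions are proved with their original remainders. We assume that the kernel hypotheses hold uniformly in the target point or, more generally, that they hold together with certain moment bounds. Examples show that on an infinite support the pointwise hypotheses do not suffice, and that the variance remainder is sharp.

**Résumé.** Une identité algébrique et une majoration donnent les développements de l'espérance et de la variance du score de validation croisée énoncés par Senga Kiessé (2016), après rétablissement d'un facteur 4 dans la variance. Les hypothèses sur le noyau sont supposées uniformes en la cible ou, plus généralement, complétées par des bornes de moments.

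## 1. Introduction

Take independent observations $X_1,\dots,X_n$, $n\ge2$, from a probability mass function (p.m.f.) $f$ with support $\mathcal S\subseteq\mathbb Z$. For each target $x\in\mathcal S$ and bandwidth $h>0$, let $K_{x,h}$ be a p.m.f. on $\mathcal S$, and let $\mathcal K_{x,h}$ be a random variable with this law. The associated estimator of $f$ is

$$\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\qquad x\in\mathcal S. \tag{1}$$

Throughout, $h=h(n)\to0$ and $\varepsilon=h^2+1/n$.

Estimators of this type go back to Aitchison and Aitken [1], and the framework used here is that of Kokonendji and Senga Kiessé [6]. Least-squares cross-validation is due to Rudemo [10] and Bowman [3]; for categorical data, see Ouyang et al. [9]. Its mean and variance were expanded by Scott and Terrell [11] for densities. Exact variance formulas for related criteria appear in Celisse and Robin [4] and Arlot and Lerasle [2].

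For the estimator (1), the expansions are Theorem 3.1 of Senga Kiessé [12], whose proof is the only one we know. It treats the diagonal and off-diagonal parts of the score separately, uses a discrete Taylor formula, and expands three moments of the off-diagonal terms, two of them without details.

In this note the whole score is written as one U-statistic, and a square is completed around the Dirac kernel. The terms linear in $h$ then cancel identically, so none of those expansions is needed. The U-statistic form of cross-validation is known (see Wang and Lindsay [13]), and its variance formula is Hoeffding's [5]. Comparison with an unsmoothed estimator is also the principle of Lacour et al. [8]. Our contribution is to combine these devices in the identity (5) below.

The result differs from the printed statement in two ways, both unavoidable.

* The leading term of the variance carries a factor 4, as it does for densities [11]. Without it the formula fails already on two points (Section 4.1).
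* The hypotheses in [12] do not say how their constants depend on $x$. Read pointwise, they allow an infinite mean (Section 4.2). We read them uniformly, and also give a weaker sufficient condition.

## 2. Discrete associated kernels

The hypotheses of [12] are

$$\mathrm{H1}':\ K_{x,h}(x)=1-h\mathrm A(\mathcal K_{x,h})+O(h^2),\qquad 
\mathrm{H2}':\ \operatorname{Var}(\mathcal K_{x,h})=h\mathrm V(\mathcal K_{x,h})+O(h^2).$$

The second enters the theorem of [12] through the definition of the AMISE. We say that they hold *uniformly* if $\mathrm A$, $\mathrm V$ and the implied constants are bounded over all $x\in\mathcal S$ and all small $h$. There is then a constant $C$ with

$$1-K_{x,h}(x)\le Ch,\qquad \operatorname{Var}(\mathcal K_{x,h})\le Ch. \tag{2}$$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\ell^2(\mathcal S)$. For $y\in\mathcal S$, define three functions of $x$:

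$$e_y(x)=\mathbf 1_{\{x=y\}},\qquad k_y(x)=K_{x,h}(y),\qquad d_y=k_y-e_y .$$

**Proposition 2.1.** *If* H1′ *and* H2′ *hold uniformly, then $\sup_y\|d_y\|=O(h)$.*

**Proof.** Let $Ch\le1/2$, so that $K_{x,h}(x)\ge1/2$. For $y\ne x$,

$$Ch\ge\operatorname{Var}(\mathcal K_{x,h})=\frac12\sum_{u,v}(u-v)^2K_{x,h}(u)K_{x,h}(v)\ge\frac12(x-y)^2K_{x,h}(y).$$

Therefore $\|d_y\|\le\sum_x|d_y(x)|\le Ch+2Ch\sum_{m\in\mathbb Z\setminus\{0\}}m^{-2}\le8Ch$. □

**Example.** On a finite support, uniformity only requires $\mathrm A$ and $\mathrm V$ to stay bounded as $h\to0$. It also holds for the triangular kernels on $\mathbb Z$ of Kokonendji and Zocchi [7] with a common bandwidth, which illustrate [12], since these are translates of a single p.m.f.

## 3. Nonparametric kernel estimator

### 3.1. Order of the AMISE

The approximate mean integrated squared error of [12] is

$$\mathrm{AMISE}(h)=\frac1n\sum_{x}f(x)\Big[\{1-h\mathrm A(\mathcal K_{x,h})\}^2-f(x)\Big]+\frac{h^2}4\sum_x\{\mathrm V(\mathcal K_{x,h})f^{(2)}(x)\}^2,$$

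where $f^{(2)}$ is a second-order finite difference of $f$. Like $f$, it is square summable. Hence uniform hypotheses give both of the following bounds, the first by Proposition 2.1:

$$\mathrm{H3a}:\ \mathbb E\|d_{X_1}\|^4=O(h^4),$$

$$\mathrm{H3b}:\ \sum_xf(x)\{\mathrm A(\mathcal K_{x,h})\}^2+\sum_x\{\mathrm V(\mathcal K_{x,h})f^{(2)}(x)\}^2=O(1).$$

The series in H3b are the two in the denominator of the optimal bandwidth of [12]. Since $(1-h\mathrm A)^2\le2+2h^2\mathrm A^2$, condition H3b gives

$$\mathrm{AMISE}(h)=O(\varepsilon). \tag{3}$$

### 3.2. Moments of the cross-validation function

The score is

$$\mathrm{CV}(h)=\|\widetilde f_n\|^2-\frac2{n(n-1)}\sum_{i\ne j}K_{X_i,h}(X_j), \tag{4}$$

where the sum runs over ordered pairs. Put

$$c_h(x)=\sum_{z\in\mathcal S}K_{z,h}^2(x)-2K_{x,h}(x).$$

This is the quantity in braces in the variance formula of [12], namely the value of the term $H_{ij}$ of that paper when $X_i=X_j=x$. (There, both summation indices are printed as $x$.)

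**Theorem 3.1.** *Let $n\to\infty$ and $h\to0$. Suppose that* H1′ *and* H2′ *hold uniformly or, more generally, that they hold at each $x$ together with* H3a *and* H3b. *Then*

$$\mathbb E\{\mathrm{CV}(h)\}=\mathrm{AMISE}(h)-\sum_xf^2(x)+O\Big(\frac1n+h^2\Big),$$

$$\operatorname{Var}\{\mathrm{CV}(h)\}=\frac4n\sum_xc_h^2(x)f^3(x)-\frac4n\Big\{\sum_xf^2(x)\Big\}^2+O\Big(\frac{h^2}n+\frac1{n^2}\Big).$$

*The second formula needs only* H3a, *and remains true with $c_h^2(x)$ replaced by $1$.*

**Proof.** Abbreviate $k_{X_i},e_{X_i},d_{X_i}$ to $k_i,e_i,d_i$. By H3a these lie in $\ell^2(\mathcal S)$. Expanding the square of $\widetilde f_n=n^{-1}\sum_ik_i$ gives

$$\|\widetilde f_n\|^2=\frac1{n(n-1)}\sum_{i\ne j}\Big\{\langle k_i,k_j\rangle+\frac{\|k_i-k_j\|^2}{2n}\Big\}.$$

Moreover, $K_{X_i,h}(X_j)=\langle e_i,k_j\rangle$ and

$$\langle k_i,k_j\rangle-\langle e_i,k_j\rangle-\langle e_j,k_i\rangle=\langle d_i,d_j\rangle-\langle e_i,e_j\rangle .$$

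So (4) is exactly

$$\mathrm{CV}(h)=\frac1{n(n-1)}\sum_{i\ne j}g_{ij},\qquad g_{ij}=-\mathbf 1_{\{X_i=X_j\}}+r_{ij},\qquad r_{ij}=\langle d_i,d_j\rangle+\frac{\|k_i-k_j\|^2}{2n}. \tag{5}$$

We have $|r_{12}|\le\|d_1\|\|d_2\|+(\|k_1\|^2+\|k_2\|^2)/n$ and $\|k_i\|\le1+\|d_i\|$. Thus H3a yields

$$(\mathbb E\,r_{12}^2)^{1/2}=O(\varepsilon). \tag{6}$$

It follows that $\mathbb E\{\mathrm{CV}(h)\}=-\sum_xf^2(x)+O(\varepsilon)$, which by (3) is the first formula.

For the variance, note that $g_{ij}=g_{ji}$, that disjoint pairs give independent terms, and that each unordered pair meets $2(n-2)$ others. Hence

$$\operatorname{Var}\{\mathrm{CV}(h)\}=\frac{4(n-2)\operatorname{Cov}(g_{12},g_{13})+2\operatorname{Var}(g_{12})}{n(n-1)}. \tag{7}$$

By (6) and the Cauchy–Schwarz inequality, $\operatorname{Var}(g_{12})=O(1)$ and

$$\operatorname{Cov}(g_{12},g_{13})=\operatorname{Cov}\big(\mathbf 1_{\{X_1=X_2\}},\mathbf 1_{\{X_1=X_3\}}\big)+O(\varepsilon)=\sum_xf^3(x)-\Big\{\sum_xf^2(x)\Big\}^2+O(\varepsilon).$$

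Substitution in (7) gives the second formula with $1$ in place of $c_h^2(x)$. Finally, $c_h(x)=\|k_x\|^2-2\langle e_x,k_x\rangle=\|d_x\|^2-1$, so

$$\sum_x|c_h^2(x)-1|f^3(x)\le\mathbb E\big(2\|d_1\|^2+\|d_1\|^4\big)=O(h^2).$$

The two versions therefore differ by $O(h^2/n)$. □

**Remark.** By (3), the AMISE term in the first formula is no larger in order than the remainder, here as in [12]. The exact mean can also be read from (5). The two terms of $r_{12}$ have expectations $\|\mathbb E\widetilde f_n-f\|^2$ and $\mathbb E\|\widetilde f_n-\mathbb E\widetilde f_n\|^2$, which recovers the classical relation $\mathbb E\{\mathrm{CV}(h)\}=\mathrm{MISE}(h)-\sum_xf^2(x)$.

## 4. Illustrations

The examples below justify the two changes to the statement. They are not used in the proof.

### 4.1. A two-point support

Let $\mathcal S=\{0,1\}$ and $f=(1/3,2/3)$, so that $\sum f^2=5/9$ and $\sum f^3=1/3$. Use the kernel of [1], with $K_{x,h}(x)=1-h$ and $K_{x,h}(1-x)=h$. The hypotheses hold uniformly with $\mathrm A=\mathrm V=1$, and $c_h(x)=2h^2-1$.

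In (5), $g_{ij}$ equals $2h^2-1$ if $X_i=X_j$, and $-2h^2+(1-2h)^2/n$ otherwise. Thus (7) gives exactly

$$\operatorname{Var}\{\mathrm{CV}(h)\}=\frac{8(n+3)}{81\,n(n-1)}\Big\{1-4h^2+\frac{(1-2h)^2}n\Big\}^2 .$$

So $n\operatorname{Var}\{\mathrm{CV}(h)\}\to8/81$, whereas the formula of [12] gives $2/81$. Reading its repeated index literally does not help: the limit becomes $-25/81$ or $83/81$, according to the scope of the inner sum. The factor is lost in [12] when the off-diagonal part, written as $2n^{-2}\sum_{j<i}H_{ij}$, has its variance computed without the coefficient 2.

In this example, the remainder in the variance formula of Theorem 3.1 (with $c_h^2$) is

$$\frac1{81}\Big(\frac{368\,h^2}{n}+\frac{48}{n^2}\Big)\{1+o(1)\},$$

so its order cannot be improved. Replacing $h$ by $\sqrt h$ in the kernel, with $h=n^{-1/2}$, shows in addition that the theorem can fail if $\mathrm A$ is allowed to diverge as $h\to0$.

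### 4.2. An infinite support

Let $f$ be a Poisson p.m.f. on $\mathbb N$. Let $K_{x,h}$ put mass $1-h$ at $x$, and mass $h$ at $0$ if $x\geq1$ or at $1$ if $x=0$. Then H1′ and H2′ hold at every $x$, with $\mathrm A=1$ and $\mathrm V=\max(x,1)^2$, and H3b holds too. But on the event $X_1=0$ we have $\widetilde f_n(x)\ge h/n$ for all $x\ge1$. Hence $\mathbb E\{\mathrm{CV}(h)\}=+\infty$, and the pointwise hypotheses do not suffice.

For an arbitrary kernel, (4) gives $\mathrm{CV}(h)\ge\|k_{X_1}\|^2/n^2-2$. A finite variance therefore forces $\mathbb E\|d_{X_1}\|^4<\infty$. When the kernel is affine in $h$, so that $d_y/h$ does not depend on $h$, this finiteness is the same as H3a. For such kernels, H3a is necessary as well as sufficient for the variance expansion.
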